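# Superlinear sample complexity for learning continuous-variable states with one-bit detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few samples can suffice to learn an $n$-mode continuous-variable (CV) state. Each test consists of a Gaussian channel, one binary detector per mode and an arbitrary randomized decision rule. If the detectors report the sign of a homodyne outcome, Gaussian states have sample complexity $\Theta(n\log n)$ at fixed accuracy. We prove that arbitrary states require $n^{6/5}/\mathrm{polylog}\,n$ samples, and $n^{7/6}/\mathrm{polylog}\,n$ samples if on/off photodetectors are used instead. Hence the linear law known for qubits fails for modes, although a test extracts only $n$ bits. We impose no energy constraint, and the hard states necessarily have energy exponential in a power of $n$. We also show that Rosati's pseudo-dimension bounds for Gaussian circuits, with and without photodetection, are optimal up to constant factors.

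## 1 Introduction

Predicting the outcomes of typical measurements on a quantum state can be much cheaper than reconstructing the state. Aaronson [1] showed that the sample complexity (SC) of this task is linear in the number of qubits. The reason is that $n$ qubits can store only $O(n)$ bits if any chosen bit must be retrievable with constant advantage [2, 3].

Rosati [4] carried this theory over to CV circuits. For $n$-mode Gaussian states, he bounded the pseudo-dimension by $O(n^2\log n)$ under Gaussian measurements, and by $O(n^2\log(nK))$ under photodetection with cutoff $K$. Neither bound depends on the energy. For generalized Gaussian (GG) states, whose Wigner functions are complex combinations of Gaussians, his bound is quadratic in $n$ and grows with the degree of non-Gaussianity. He left lower bounds and general CV states open, and suggested that states with a bounded $P$-function should be learnable.

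Other work has mostly treated tomography [5] and classical shadows [6] under energy constraints, and optimal tomography of Gaussian states [7, 8]. The lower bounds in [5, 7, 8] concern trace distance, so they do not apply to the easier task of prediction. Srikumar, Karanjai and Bartlett [9] give upper bounds for prediction in terms of the exclusivity graph of the measurements, with no reference to system size. Brenner, Dias and Koenig [10] store many qubits in each mode at exponential energy, and read them out by finely resolved homodyne detection.

Fine resolution makes lower bounds trivial, because one coherent state can carry any number of digits. We therefore allow only one output bit per mode, as in photonic experiments with on/off detectors [11]. For classical light, counting the cells of a hyperplane arrangement then gives SC $O(n\log n)$. Since qubits store no more than a constant factor beyond bits, one could expect this bound to hold for every state.

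In this article we show that it does not. We encode $n^{6/5}/\mathrm{polylog}\,n$ bits in $n$ modes of very large energy. Any one bit can be recovered with probability $0.7$ from a Gaussian unitary followed by $n$ homodyne signs, without feed-forward. Thus Wigner negativity raises the SC by a power of $n$, under measurements that are entirely Gaussian. To our knowledge, no lower bound exceeding $n\log n$ by a power of $n$ was known for such detectors. We also show that the two pseudo-dimension bounds of [4] cannot be lowered, even by their logarithms.

Section 2 describes the setting and states the results. Section 3 contains the proofs. Section 4 discusses the hard states, and Sec. 5 lists what remains open.

## 2 Problem setting and results summary

### 2.1 Learning states from measurement outcomes

A *test* is a pair $(\Phi,M)$ of a channel and an operator $0\le M\le1$. It accepts $\rho$ with probability $f_\rho(\Phi,M)=\mathrm{Tr}[M\Phi(\rho)]$.

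Let $\mathcal C$ be a class of states and $\mathcal S$ a class of tests. A learner receives $T$ tests drawn independently from an unknown distribution $Q$ on $\mathcal S$, each with its binary outcome on a fresh copy of an unknown $\rho\in\mathcal C$. With probability at least $2/3$, it must return a function $f$ such that
$$\Pr_{Q}\big(|f-f_\rho|>1/10\big)\le\epsilon .$$
The SC is the least $T$ that suffices for all $\rho$ and $Q$. We do not require $f$ to come from a state, so our lower bounds also cover learners that must output one.

A set of $N$ tests is *$\gamma$-shattered* if there are thresholds, one per test, such that every pattern of "at least $\gamma$ above" and "at least $\gamma$ below" is realized by some $f_\rho$ with $\rho\in\mathcal C$. The largest such $N$ is $\mathrm{fat}_\gamma(\mathcal C,\mathcal S)$. Its limit as $\gamma\to0$ is the pseudo-dimension. The symbols $\tilde O,\tilde\Omega$ hide powers of the logarithm of the growing parameter.

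### 2.2 CV circuits with binary detectors

Each mode has position $\hat x$ and momentum $\hat p$, with $[\hat x,\hat p]=i$. A *quadrature* is a non-constant real affine combination of these operators. A Gaussian channel acts on means and covariances as $\mu\mapsto X\mu+\mathbf d$ and $V\mapsto XVX^T+Y$.

Our tests apply a Gaussian channel from $n$ modes to $n$ modes and obtain one bit from each output mode. They then accept with a probability that is an arbitrary function of the $n$ bits.

- In the class $\mathcal S_{\rm h}$, the bit is the sign of $\hat x$.
- In the class $\mathcal S_{\rm c}$, the bit is the outcome of the on/off measurement $\{|0\rangle\langle0|,\,1-|0\rangle\langle0|\}$.

These classes differ from those of [4]. The first coarse-grains a Gaussian measurement, and the second has no photon-number cutoff.

Let $\mathcal C_{\rm all}$ and $\mathcal C_{\rm g}$ be the classes of all states and of Gaussian states. Let $\mathcal C_W(B)$ contain the states whose Wigner function has $L^1$ norm at most $B$, so that $\mathcal C_{\rm g}\subset\mathcal C_W(1)$. Let $\mathcal C_P(B)$ contain the states whose $P$-function is a signed measure of total variation at most $B$.

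We also use two function classes from [4]. Both are indexed by Gaussian states and take a Gaussian channel and a measurement operator as input. In $\mathcal F_{\rm g}(n)$ the operator is Gaussian. In $\mathcal F_{\rm gp}(n,K)$ it is $\sum_{\mathbf k}q_{\mathbf k}|\mathbf k\rangle\langle\mathbf k|$, where $\mathbf k\in\{0,\dots,K\}^n$, $q_{\mathbf k}\ge0$ and $\sum q_{\mathbf k}\le1$.

### 2.3 Results summary

Our main result is the following.

**Theorem 1.** *With no constraint on the energy,*
$$\mathrm{fat}_{1/5}(\mathcal C_{\rm all},\mathcal S_{\rm h})=\tilde\Omega(n^{6/5}),\qquad \mathrm{fat}_{1/5}(\mathcal C_{\rm all},\mathcal S_{\rm c})=\tilde\Omega(n^{7/6}).$$
*All thresholds can be taken to be $1/2$ and all channels unitary. The states can be taken to be finite superpositions of coherent states, which are GG states.*

States of bounded negativity cannot behave in this way.

**Theorem 2.** *For $B\ge1$ and $0<\gamma<1$, both $\mathrm{fat}_\gamma(\mathcal C_W(B),\mathcal S_{\rm h})$ and $\mathrm{fat}_\gamma(\mathcal C_P(B),\mathcal S_{\rm c})$ are $O\big(B^2\gamma^{-2}\,n\log(2nB/\gamma)\big)$. Moreover, $\mathrm{fat}_{1/5}(\mathcal C_{\rm g},\mathcal S_{\rm h})=\Theta(n\log n)$.*

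**Corollary 1.** *The SC obeys the bounds in Table 1.*

| States | Tests | SC |
|---|---|---|
| $\mathcal C_{\rm g}$ | $\mathcal S_{\rm h}$ | $\Theta(n\log n)$ |
| $\mathcal C_W(B)$ | $\mathcal S_{\rm h}$ | $O(B^2n\log(2nB))$ |
| $\mathcal C_P(B)$ | $\mathcal S_{\rm c}$ | $O(B^2n\log(2nB))$ |
| $\mathcal C_{\rm all}$ | $\mathcal S_{\rm h}$ | $\tilde\Omega(n^{6/5})/\epsilon$ |
| $\mathcal C_{\rm all}$ | $\mathcal S_{\rm c}$ | $\tilde\Omega(n^{7/6})/\epsilon$ |

*Table 1. In all rows $0<\epsilon\le1/10$. In the first three rows $\epsilon$ is fixed.*

Finally, we match the two pseudo-dimension bounds of [4].

**Theorem 3.** *For large $n$ and all $K\ge1$, $\mathrm{Pdim}(\mathcal F_{\rm g}(n))=\Omega(n^2\log n)$ and $\mathrm{Pdim}(\mathcal F_{\rm gp}(n,K))=\Omega(n^2\log(nK))$.*

The margins in Theorem 3 are very small. It limits every argument that passes through the pseudo-dimension, but it is not an SC lower bound at fixed accuracy.

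## 3 Sample complexity of CV states

The idea behind Theorem 1 is as follows. Each stored bit is a relative sign between translates of a "clock" register, and it is read by interfering the translates. There are more bits than clock coordinates, so one translation disturbs the signs of many other bits.

To undo this disturbance, we keep a second copy of all bits in the digits of classical amplitudes. A test cannot resolve these digits. However, a long sequence of coarse gates can turn one digit into a phase. We spread every sign change of the clock over such a sequence, as in Feynman's clock construction [12]. A translation then advances the wanted sequence by a whole period and each other sequence by at most one gate. The decoder can compensate for single gates.

The use of nearly orthogonal translations across periodic layers is borrowed from the Ruzsa–Szemerédi graphs of Fischer et al. [13].

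### 3.1 Preliminary lemmas

A *rotor* is the space $L^2(\mathbb R/\mathbb Z)$, with angle $u$ and number basis $|p\rangle=e^{2\pi ipu}$, $p\in\mathbb Z$. Let $\sigma$ be multiplication by $-\mathrm{sgn}\sin 2\pi u$. Let $J|p\rangle=|p\rangle$ for $p\ge0$ and $J|p\rangle=-|p\rangle$ otherwise. Alternating these two reflections squeezes exponentially fast.

**Lemma 1.** *There is $c_0>0$ such that, for all large $k$, the angle of $(J\sigma)^k|0\rangle$ lies within $e^{-c_0k}$ of $\{0,1/2\}$ with probability at least $c_0$.*

The proof is in Appendix A. The next lemma turns a fine digit of a number $\alpha$ into a phase.

**Lemma 2.** *Let $t\ge2$ be even and $0<\eta<1/2$. There are rotor unitaries $G_1,\dots,G_L$, depending on a real parameter $\alpha$, with $L=O(\log(t/\eta)\log(1/\eta))$ and*
$$\big\|G_L\cdots G_1|0\rangle-e^{2\pi it\alpha}|0\rangle\big\|\le\eta .$$
*They have the following form.*

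- *For odd $k$, $G_k$ is an angle gate $g_k(u)$ or $g_k(u-\alpha)$, with $g_k$ constant on each of six fixed arcs partitioning the circle.*
- *For even $k$, $G_k$ is a number gate $g_k(p)$, with $g_k$ constant on each of the five intervals cut out by $\pm\frac12$ and $t\pm\frac12$.*

*The arcs, the functions $g_k$ and the choices between $u$ and $u-\alpha$ do not depend on $\alpha$.*

*Proof.* Let $\zeta=\eta/(8\pi t)$, and let $I$ be the $\zeta$-neighbourhood of $\{0,1/2\}$. The arcs have endpoints $0,\pm\zeta,\frac12,\frac12\pm\zeta$. By Lemma 1, a circuit of $O(\log(t/\eta))$ gates maps $|0\rangle$ to a state with weight at least $c_0$ on $I$.

We amplify this weight by Grover's fixed-point recursion [14]. Let $R_0$ and $R_I$ apply the phase $e^{i\pi/3}$ to $|0\rangle$ and to $I$, respectively. If $C|0\rangle$ has weight $\delta$ outside $I$, then $CR_0C^\dagger R_IC|0\rangle$ has weight $\delta^3$ outside $I$. Iterating gives a circuit $C$ of the stated length with weight at most $(\eta/8)^2$ outside $I$.

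Let $E=e^{2\pi itu}$. Since $t$ is even,
$$\|(E^\dagger-1)C|0\rangle\|\le2\pi t\zeta+\eta/4=\eta/2 .$$
Hence $A=(EC^\dagger E^\dagger)C$ satisfies $\|A|0\rangle-|t\rangle\|\le\eta/2$. Conjugation by $E$ fixes the angle gates and replaces $g(p)$ by $g(p-t)$.

Let $(T_\alpha\psi)(u)=\psi(u-\alpha)$. We have $T_\alpha^\dagger|t\rangle=e^{2\pi it\alpha}|t\rangle$ and $T_\alpha|0\rangle=|0\rangle$. Therefore $(T_\alpha A^\dagger T_\alpha^\dagger)A$ has the required action. Conjugation by $T_\alpha$ fixes the number gates and replaces $g(u)$ by $g(u-\alpha)$. Inserting identities makes the two types alternate. ∎

The clock translations are equiangular vectors. They come from the mutually unbiased bases of Wocjan and Beth [15], with one coordinate added per basis as in [16].

**Lemma 3.** *Let $q\ge w\ge2$, with $q$ a power of two, and let $d=q^2+w$. There are $wq^2$ vectors $v_a\in\{0,\pm1\}^d$ with $v_a\cdot v_a=q+1$ and $v_a\cdot v_c=\pm1$ for $a\ne c$.*

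*Proof.* Fix $w$ slopes in $\mathbb F_q$. Index the coordinates by the points of $\mathbb F_q^2$ and by these slopes. Take a line with one of the slopes and an additive character $\chi$ of $\mathbb F_q$. The associated vector has entry $\chi(x)$ at each point $(x,y)$ of the line, entry $1$ at its slope, and zeros elsewhere.

Lines of different slopes meet once, which gives inner product $\pm1$. For two distinct vectors with the same slope, the lines are disjoint or the characters are orthogonal. Only the slope coordinate then contributes. ∎

Many rotors can share a small register if most of them are in the state $|0\rangle$. For this we use the superimposed codes of Kautz and Singleton [17].

**Lemma 4.** *Let $\ell=\lceil\log_2w\rceil$. There are $e_1,\dots,e_w\in\{0,1\}^\kappa$, with $\kappa=O(\ell^4)$, such that the following holds for every set $A$ of at most $\ell+1$ indices. The map*
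$$\bigotimes_{s\in A}\psi_s\ \longmapsto\ \prod_{s\in A}\psi_s(e_s\cdot r),\qquad r\in(\mathbb R/\mathbb Z)^\kappa,$$
*is an isometry into $\kappa$ rotors. On its range, the angle of factor $s$ is $e_s\cdot r$. The number of factor $s$ is the number held by a strict majority of the rotors in the support of $e_s$.*

*Proof.* Take a field $\mathbb F$ with $2\ell^2<|\mathbb F|\le4\ell^2$. Let the $e_s$ be the indicators of the graphs in $\mathbb F^2$ of $w$ distinct polynomials of degree at most $\ell$. Two graphs share at most $\ell$ points. So more than half of each graph in $A$ is disjoint from the other graphs in $A$. The map sends $\bigotimes_s|p_s\rangle$ to $|\sum_sp_se_s\rangle$, and the claims follow. ∎

### 3.2 Fat-shattering and pseudo-dimension of CV circuits

#### 3.2.1 Arbitrary states

**Lemma 5.** *For all large $w$ there are pure states $\Psi_z$ on $\tilde O(w^5)$ modes, indexed by $z\in\{0,1\}^N$ with $N\ge w^6$, with the following properties. For each $i$ there are $\tilde O(w^5)$ commuting quadratures $\xi_j$ and a randomized rule, both independent of $z$, such that on every $\Psi_z$:*

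1. *the rule recovers $z_i$ from the signs of the $\xi_j$ with probability at least $0.72$;*
2. *with probability $1-o(1)$, all outcomes satisfy $\Delta^{-1}\le|\xi_j|\le\Delta$, where $\Delta=2^{\tilde O(w)}$.*

*Proof.* All estimates below are uniform in $z$ and $i$.

**Step 1: data and gate sequences.** Set $\eta=w^{-6}$, $\beta=8w^6$ and $t_s=\beta^s$ for $1\le s\le w$. Apply Lemma 2 to each $t_s$, and pad the sequences to a common length $L=\Theta(w\log^2w)$. Let $q$ be a power of two with $4wL\le q<8wL$. Take the $m=wq^2=\tilde O(w^5)$ vectors of Lemma 3.

We store the $N=mw\ge w^6$ bits $z_{a,s}$, where $a\le m$ and $s\le w$. Put
$$\varepsilon_{a,s}=(-1)^{z_{a,s}},\qquad\alpha_a=\tfrac12\sum_{s=1}^wz_{a,s}\beta^{-s}.$$
Since $\beta$ is even, $t_s\alpha_a$ is within $1/\beta$ of $z_{a,s}/2$ modulo $1$. Thus $|e^{2\pi it_s\alpha_a}-\varepsilon_{a,s}|\le\eta$.

For each $(a,s)$, let $G_k$ be the gates with $t=t_s$ and $\alpha=\alpha_a$. Set $G_k=1$ for $L<k\le q$, and extend the sequence to $k\in\mathbb Z$ with period $q$. Because $q$ is even, odd indices still give angle gates and even indices give number gates. For $\tau=jq+k$ with $0\le k<q$, define
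$$\varphi_{a,s}^{\tau}=\begin{cases}\varepsilon_{a,s}^{\,j}\,G_k\cdots G_1|0\rangle,&k<L,\\ \varepsilon_{a,s}^{\,j+1}|0\rangle,&k\ge L.\end{cases}$$
We call $\tau$ *busy* in the first case. By Lemma 2, for every integer $\tau$,
$$\varphi_{a,s}^{\tau+q}=\varepsilon_{a,s}\varphi_{a,s}^{\tau},\qquad\|\varphi_{a,s}^{\tau}-G_\tau\varphi_{a,s}^{\tau-1}\|\le2\eta.\tag{1}$$

**Step 2: clocks.** For each $s$ there is a clock of $d+1$ rotors, whose numbers are denoted $(b_s,h_s)\in\mathbb Z\times\mathbb Z^d$. For $b\in\{0,1\}$ define
$$\tau_a(b,h)=2\Big\lfloor\frac{v_a\cdot h-b}{2}\Big\rfloor+b .$$
Then $\tau_a(0,h)$ is even. All inner products $v_a\cdot v_c$ are odd, so
$$\tau_a(1,h+v_c)=\tau_a(0,h)+v_a\cdot v_c.\tag{2}$$

Let $H=50(q+1)$. Let $\nu$ be the law on $\mathbb Z^d$ whose coordinates are independent with law $\nu_1=\mathrm{Bin}(2H,\frac12)-H$. A direct calculation with binomial coefficients gives
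$$1-\sum_k\sqrt{\nu_1(k)\nu_1(k-1)}\le\frac12\sum_k\frac{(\nu_1(k)-\nu_1(k-1))^2}{\nu_1(k)+\nu_1(k-1)}=\frac1{2H+1}.$$
Each $v_c$ has $q+1$ nonzero entries, and hence
$$\sum_h\sqrt{\nu(h)\nu(h+v_c)}\ge0.99.\tag{3}$$

Under $\nu$, the variable $v_a\cdot h$ is a centred binomial whose point probabilities are at most $1/q$. For a unimodal law, the probabilities of two residue classes differ by at most the largest point probability. So every class modulo $q$ has probability at most $2/q$. Since $\tau_a\in\{v_a\cdot h-1,\ v_a\cdot h\}$,
$$\Pr_{h\sim\nu}\big(\tau_a(b,h)\text{ is busy}\big)\le2(L+1)/q\le1/w.\tag{4}$$

**Step 3: the state.** For each $a$, take a block of $\kappa$ rotors with angles $r_a$. Given the values of all clocks, its wavefunction is
$$\Theta_a(r_a)=\prod_{s=1}^w\varphi_{a,s}^{\tau_a(b_s,h_s)}(e_s\cdot r_a),$$
provided that at most $\ell+1$ factors are busy. The other factors are constants $\pm1$, so $\Theta_a$ is normalized by Lemma 4. If more factors are busy, set $\Theta_a=1$. The state of all rotors is
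$$|\psi_z\rangle=\sum_{b_s\in\{0,1\},\ h_s\in\mathbb Z^d}\ \bigotimes_{s=1}^w\sqrt{\nu(h_s)/2}\;|b_s,h_s\rangle\otimes\bigotimes_{a=1}^m|\Theta_a\rangle .$$

**Step 4: decoding.** Fix the bit $(c,s)$ to be read. In this step the $\alpha_a$ appear as classical parameters. They are used only to find the arc containing $e_s\cdot r_a-\alpha_a$.

Let $S$ be the unitary that adds $(1,v_c)$ to $(b_s,h_s)$. It commutes with the observable $h'=h_s-b_sv_c$. Given $h'$ and $a$, put $\tau=\tau_a(0,h')$ and select from the sequence $(a,s)$ the gate
$$\Gamma_a=\begin{cases}G_{\tau+1},&v_a\cdot v_c\in\{1,\,q+1\},\\ G_\tau^\dagger,&v_a\cdot v_c=-1.\end{cases}$$
Since $\tau$ is even, this is an angle gate in the first case and a number gate in the second. **Its type does not depend on $h'$**, which is why no feed-forward is needed. By (1) and (2),
$$\big\|\varphi_{a,s}^{\tau_a(1,h'+v_c)}-\varepsilon_{c,s}^{\,\delta_{ac}}\,\Gamma_a\,\varphi_{a,s}^{\tau_a(0,h')}\big\|\le2\eta.\tag{5}$$

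Define a unimodular function $D_a$ of $h'$ and block $a$ as follows. If $\Gamma_a$ is an angle gate, evaluate it at $u=e_s\cdot r_a$. If it is a number gate, evaluate it on the interval that contains a strict majority of the numbers in the support of $e_s$. If there is no such interval, set $D_a=1$.

The operators $S$, $h'$ and $D_1,\dots,D_m$ commute. The decoder measures the unitary $Z=S\prod_aD_a$ and outputs $1$ with probability $(1-\mathrm{Re}\,Z)/2$.

Only the transition from $b_s=0$ to $b_s=1$ contributes to the mean of $Z$. Displaying the dependence of $\Theta_a$ on clock $s$, we get
$$\langle Z\rangle=\frac12\sum_h\sqrt{\nu(h)\nu(h+v_c)}\;\mathbb E\prod_a\langle\Theta_a(1,h+v_c)|D_a|\Theta_a(0,h)\rangle,\tag{6}$$
where $\mathbb E$ averages over the other clocks. These clocks are independent. By (4), the probability that some block has more than $\ell$ busy factors besides factor $s$ is at most
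$$m\binom w{\ell+1}w^{-\ell-1}\le\frac m{(\ell+1)!}=o(1).\tag{7}$$

Outside this event, Lemma 4 applies to $s$ together with the busy indices. It shows that $D_a$ acts as $\Gamma_a$ on factor $s$ and fixes the other factors. By (5), the product in (6) is then within $2m\eta=o(1)$ of $\varepsilon_{c,s}$. With (3), this gives
$$\varepsilon_{c,s}\,\mathrm{Re}\langle Z\rangle\ge0.495-o(1).$$
The decoder is therefore correct with probability at least $0.7475-o(1)$. Rounding the eigenvalue of $S$ to the nearest $100$th root of unity costs at most $\pi/200$. This leaves at least $0.73$ for large $w$.

**Step 5: from rotors to modes.** We embed each rotor in one mode by a comb encoding in the style of [18]. Fix a normalized bump function $\omega$, supported in $[-\frac18,\frac18]$, whose Fourier transform decays as $e^{-\Omega(\sqrt{|y|})}$. Map $|p\rangle$ to the position wavefunction $\omega(x-p)$.

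Put $\hat y=-\hat p/2\pi$. The embedding is an isometry that intertwines $e^{2\pi iu}$ with $e^{2\pi i\hat y}$. Hence $\hat y$ modulo $1$ gives the angle, and rounding $\hat x$ gives the number.

In the $\hat y$ representation, the embedding multiplies the periodic function $\psi(y)$ by the Fourier transform of $\omega$. With $R=\log^3w$, it follows that $|\hat y|\le R$ except with probability $w^{-\omega(1)}$, for every state of the rotors. (Here $\omega(1)$ denotes a quantity tending to infinity.)

For each $a$, add a data mode with position $\hat x_a$, in a coherent state of mean position $\Lambda^2\alpha_a$. The large number $\Lambda$ is chosen in Step 6. This completes the definition of $\Psi_z$.

The decoder makes the following comparisons. Each is the sign of a quadrature.

| Quantity | Observable | Thresholds | Count |
|---|---|---|---|
| $h'_j$ | $\hat x_{h_{s,j}}-(v_c)_j\hat x_{b_s}$ | half-integers of modulus at most $R\sqrt q$ | $O(dR\sqrt q)$ |
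| rounded $S$ | $\hat y_{b_s}+\sum_j(v_c)_j\hat y_{h_{s,j}}$ | 100 per unit interval, up to modulus $(q+2)R$ | $O(qR)$ |
| arcs, if $v_a\cdot v_c>0$ | $e_s\cdot\hat{\mathbf y}_a$ and $e_s\cdot\hat{\mathbf y}_a-\hat x_a/\Lambda^2$ | integer translates of the six endpoints, up to modulus $\kappa R+2$ | $O(m\kappa R)$ |
| intervals, if $v_a\cdot v_c=-1$ | each position in block $a$ | $\pm\frac12,\ t_s\pm\frac12$ | $O(m\kappa)$ |

Here $\hat{\mathbf y}_a$ lists the operators $\hat y$ of block $a$. The first two rows commute, because the contributions of $b_s$ and $h_{s,j}$ to the commutator cancel. All other pairs clearly commute.

With probability $1-o(1)$, the outcomes in the first three rows lie in the stated ranges. This follows from Hoeffding's inequality for the first row and from the bound on $\hat y$ for the next two.

Since $q=\tilde O(w^2)$ and $d=O(q^2)$, there are $\tilde O(w^5)$ comparisons. The number of modes is $w(d+1)+m(\kappa+1)=\tilde O(w^5)$.

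**Step 6: distance from the thresholds.** We use two standard facts about the Sobolev space $H^{1/4}$ of the circle. It embeds in $L^4$. Multiplication by the indicator of an arc is bounded on it, uniformly in the arc [19].

Number gates preserve the $H^{1/4}$ norm. So every $\varphi_{a,s}^\tau$ has $H^{1/4}$ norm at most $C_1^L$, for a constant $C_1\ge1$. Set $\Lambda=(2C_1)^{4L}$. In any state $\varphi_{a,s}^\tau$, each of the following events has probability $O(C_1^{2L}\Lambda^{-1/2})=O(4^{-L})$:

- $|p|>\Lambda$, by Markov's inequality;
- $u$ lies within $2/\Lambda$ of a given point, by Cauchy–Schwarz and the $L^4$ bound.

The reduced state of block $a$ is a mixture of the $\Theta_a$. Outside the event in (7), its angle $e_s\cdot r_a$ obeys the second estimate. Each of its numbers is a sum of at most $\ell+1$ numbers obeying the first.

Three further observations cover the remaining quantities.

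- We have $|\hat x_a/\Lambda^2-\alpha_a|\le1/\Lambda$ except with probability $e^{-\Omega(\Lambda^2)}$.
- The phase of $S$ has bounded density, because $\langle S^j\rangle=0$ for $|j|\ge2$.
- The observables in the first and last rows stay at distance at least $1/4$ from all half-integers.

A union bound now gives property 2, since $\Lambda$ and all $t_s$ are $2^{\tilde O(w)}$. It also shows that the noise of the data modes changes no arc, with probability $1-o(1)$. The signs then reproduce the decoder of Step 4, which proves property 1. ∎

*Proof of Theorem 1.* For $\mathcal S_{\rm h}$, add one vacuum pointer mode for each $\xi_j$, with momentum $\hat p_j$. The Gaussian unitary $\exp(-ig\sum_j\xi_j\hat p_j)$ displaces pointer $j$ by $g\xi_j$. For large $g$, the signs of the pointer positions agree with those of the $\xi_j$ with probability $1-o(1)$.

All tests use the same pointers, so $\tilde O(w^5)$ modes store $w^6$ bits. Choose $w=\tilde\Omega(n^{1/5})$ so that these modes fit in $n$, and leave the rest in vacuum.

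For $\mathcal S_{\rm c}$, consider the powers $\theta$ of $1+1/\ell$ lying in $[1/(2\Delta),\Delta]$. For each $\xi_j$ and each $\theta$, displace $\ell^2$ vacuum pointers to the coherent amplitude $\ell(\xi_j/\theta-1)$. This is again a Gaussian unitary. Conditioned on the values of the $\xi_j$, the pointers stay dark independently, each with probability
$$\exp\big(-\ell^2(\xi_j/\theta-1)^2\big).$$

Declare $\xi_j$ positive if one of its pointers stays dark. If $\xi_j<0$, each pointer stays dark with probability at most $e^{-\ell^2}$. If $\Delta^{-1}\le\xi_j\le\Delta$, some $\theta$ satisfies $1\le\xi_j/\theta\le1+1/\ell$. The pointers for that $\theta$ all click with probability at most $(1-1/e)^{\ell^2}$. Hence all signs are correct with probability $1-o(1)$.

This uses $\tilde O(w^6)$ pointers. We share them among $w$ copies of the code, each holding its own data. Then $\tilde O(w^6)$ modes store $w^7$ bits, and we choose $w=\tilde\Omega(n^{1/6})$.

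In both cases the success probability exceeds $0.71$ for large $w$. Finite superpositions of coherent states are dense, so we may replace the states by such superpositions and keep it above $0.7$. ∎

#### 3.2.2 States of bounded negativity

*Proof of Theorem 2.* Fix $N$ tests. The acceptance probability of test $i$ is the integral of a function $f_i:\mathbb R^{2n}\to[0,1]$ against the Wigner function or the $P$-function, respectively. We show that, for independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{r}\Big|\sum_i\varepsilon_if_i(r)\Big|=O\big(\sqrt{nN\log(2nN)}\big).\tag{8}$$
We use Massart's lemma [20]: for a set of $\mathcal N$ vectors in $[0,1]^N$, the corresponding expectation is at most $\sqrt{2N\log(2\mathcal N)}$.

For $\mathcal S_{\rm h}$, $f_i(r)$ is an average, over the channel's Gaussian noise, of a function of the signs of $n$ affine forms in $r$. For fixed noise, the $nN$ forms have $(2nN)^{O(n)}$ sign patterns. Massart's lemma and Jensen's inequality give (8).

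For $\mathcal S_{\rm c}$, $f_i(r)$ is the acceptance probability of the coherent state with mean $r$. The output covariance does not depend on $r$. The mean $\mu_j\in\mathbb R^2$ of output mode $j$ is affine in $r$. We may therefore keep the output state fixed and displace the projectors instead. Detector $j$ stays dark with probability
$$(\det\Sigma_j)^{-1/2}\exp(-\tfrac12\mu_j^T\Sigma_j^{-1}\mu_j),$$
where $\Sigma_j\ge\frac12I$ is the covariance of that mode plus $\frac12I$.

Let $\delta=1/(2nN)$. If this probability is at least $\delta^2$, then $\Sigma_j\le2\delta^{-4}I$ and $|\mu_j|=O(\delta^{-3})$. Outside a square of that size, replace the dark projector by $0$. Inside it, round $\mu_j$ to a grid of mesh $\delta$, which moves the projector by $O(\delta)$ in norm.

The detectors act on different modes, so these replacements change $f_i$ by $O(n\delta)=O(1/N)$ in total. The modified functions are constant on the cells cut out by $\mathrm{poly}(nN)$ hyperplanes. They take $(2nN)^{O(n)}$ joint values, and (8) follows again.

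Integrating gives, for either class of states,
$$\mathbb E\sup_\rho\Big|\sum_i\varepsilon_if_\rho(\Phi_i,M_i)\Big|=O\big(B\sqrt{nN\log(2nN)}\big).\tag{9}$$
If the tests are $\gamma$-shattered, the left side is at least $\gamma N$. Solving for $N$ proves the upper bounds.

For the lower bound, put each mode in a coherent state of mean position $gk$, where $k\in\{0,\dots,n-1\}$ and $g$ is large. A Gaussian channel can measure the position $x$ of a chosen mode and prepare output $j$ with mean position $x-g(j-\frac12)$. The signs reveal $k$. This stores $n\lfloor\log_2n\rfloor$ bits. ∎

#### 3.2.3 Gaussian circuits and photodetection

*Proof of Theorem 3.* Let $k$ be a prime between $n/6$ and $n/3$. For $t,y\in\{0,\dots,k-1\}^k$, say that $t$ *hits* $y$ if $t_j=y_j$ for some $j$. We first show that this relation shatters $\Omega(k\log k)$ points $y$. This is a variant of the logarithmic gain for unions found by Eisenstat and Angluin [21].

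A Reed–Solomon code provides at least $k^{k/2}$ vectors $t$ at pairwise Hamming distance at least $k/2$. For two of them, a uniform $y$ is hit by the first and missed by the second with probability at least
$$(1-1/k)^k(1-e^{-1/2})\ge1/12 .$$
By a union bound, some $O(k\log k)$ points distinguish all pairs. They carry $2^{\Omega(k\log k)}$ patterns. The Sauer–Shelah lemma [20] then gives a shattered subset $\mathcal Y$ of size $\Omega(k\log k)$.

Next, choose vectors $t^{(0)},\dots,t^{(k)}$ freely. Define a $k\times2k$ matrix by $A_{j,j+e}=\delta^{e^2}t^{(e)}_j$ for $0\le e\le k$, with all other entries zero. Let $A_e$ consist of its columns $e+1,\dots,e+k$. For every permutation $\pi$,
$$\sum_j(e+\pi(j)-j)^2=ke^2+\sum_j(\pi(j)-j)^2 .$$
Consequently, as $\delta\to0$,
$$D_{e,y}:=\det\big(A_e-\delta^{e^2}\mathrm{diag}(y)\big)=\delta^{ke^2}\Big(\prod_j(t^{(e)}_j-y_j)+O(\delta)\Big).$$
For small $\delta$, comparing $|D_{e,y}|$ with $\delta^{ke^2}/2$ decides whether $t^{(e)}$ hits $y$.

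To realize this determinant, label $3k$ of the positions $x_1,\dots,x_{2k},x'_1,\dots,x'_k$. Let $E$ be the linear map from $\mathbb R^{2k}$ to phase space that sends $x$ to $(x,\ x'=Ax)$, with all other coordinates zero. Use the centred Gaussian state with covariance $V=I+gEE^T$.

For the test $(e,y)$, let $X$ have $2k$ nonzero rows. These are the forms $x'_j-\delta^{e^2}y_jx_{e+j}$ for $j\le k$, and the forms $x_l$ for $l\notin\{e+1,\dots,e+k\}$. Take $Y=(\lambda-\frac12)I$, with $\lambda$ large enough for the channel to be valid, and project on the vacuum. The acceptance probability is the inverse square root of
$$\det(XVX^T+\lambda I)=g^{2k}\big(\lambda^{2n-2k}D_{e,y}^2+o(1)\big),\qquad g\to\infty .$$
Thus the $(k+1)|\mathcal Y|=\Omega(n^2\log n)$ tests are shattered. Up to normalization, the vacuum projector is allowed in both function classes.

It remains to obtain $\Omega(n^2\log K)$ for $K\ge2$. Use $V=(nI+A')\otimes I_2$, where $A'$ is symmetric with zero diagonal and each $A'_{ij}$ takes one of $K$ values in $[0,1]$. For $i<j$, keep the balanced combination of modes $i$ and $j$, attenuate it with transmissivity $\eta$, and reset the other modes to vacuum.

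The kept mode is thermal with mean photon number $\eta(n+A'_{ij}-\frac12)$. Its photon law is $(1-\zeta)\zeta^l$, where $\zeta$ takes $K$ possible values. As $\eta\to0$, the ratios $\zeta/\eta$ converge to distinct limits.

By interpolation, there is a polynomial $c(\zeta)=\sum_{l<K}c_l\zeta^l$ with coefficients $O(\eta)$ that takes any prescribed values $\pm\eta^K$ at these points. Put $c_K=0$ and $q_l=(1+c_l)/(2K+2)$. For small $\eta$ these weights are admissible, and the acceptance probability is
$$\frac{1+(1-\zeta)c(\zeta)-\zeta^{K+1}}{2K+2}.$$
It exceeds $1/(2K+2)$ exactly when $c(\zeta)>0$. Each entry $A'_{ij}$ therefore supplies $\lfloor\log_2K\rfloor$ independent bits. The larger of our two lower bounds is $\Omega(n^2\log(nK))$. ∎

### 3.3 SC bounds for CV state learning

*Proof of Corollary 1.* For the upper bounds, minimize the empirical squared loss over the class. By (9) and the standard Rademacher bound for Lipschitz losses [20], with probability at least $2/3$,
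$$\mathbb E_Q(f-f_\rho)^2=O\big(B\sqrt{n\log(2nT)/T}\big).$$
Markov's inequality gives the stated SC for fixed $\epsilon$.

For the lower bounds, we use the rare-event distribution of [22]. Suppose that $N$ tests are $\frac15$-shattered by states $\rho_z$, and draw $z$ uniformly. Let $Q$ spread mass $10\epsilon$ evenly over these tests and put the rest on a test that always rejects. The samples carry at most $10\epsilon T$ bits of information about $z$.

A successful hypothesis determines at least $9/10$ of the bits of $z$. Let $h_2$ be the binary entropy. By Fano's inequality, the information is at least
$$\tfrac23\big(1-h_2(0.1)\big)N-1\ge N/3-1 .$$
Hence $T=\Omega(N/\epsilon)$, and Theorems 1 and 2 give the lower bounds in Table 1. ∎

## 4 Discussion of the hard states

Any family attaining the first bound of Theorem 1 must be extreme in two respects.

First, it needs large negativity. By Theorem 2, some state in the family has a Wigner function of $L^1$ norm $\tilde\Omega(n^{1/10})$. In particular, the dependence on $B$ cannot be removed from Theorem 2 or replaced by an arbitrarily slowly growing function. For our tests, this confirms the suggestion in [4] that non-Gaussianity governs the SC.

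Second, it needs large energy. Nayak's argument [3] shows that the average code state has entropy at least $(1-h_2(0.7))N$. A state with mean photon number $\bar n$ per mode has entropy at most $n\log_2(e(\bar n+1))$. Therefore $\bar n\ge\exp\tilde\Omega(n^{1/5})$, and similarly $\bar n\ge\exp\tilde\Omega(n^{1/6})$ for on/off detectors. Theorem 1 thus limits energy-independent guarantees, such as those sought in [4]. It does not describe present devices.

## 5 Conclusions

The pseudo-dimension bounds of [4] are optimal, including their logarithms. With one-bit detectors, an SC of order $n\log n$ is attainable for states of bounded negativity. For unrestricted states it is not: the exponent of $n$ is at least $6/5$ with homodyne signs and at least $7/6$ with on/off detectors.

We have not proved an upper bound for unrestricted states, and we do not claim that these exponents are optimal. It would also be interesting to know whether the separation survives when the decision rule is a parity of the detector bits.

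## Appendix A. Proof of Lemma 1

We use the classical diagonalization of the Hilbert transform in logarithmic coordinates; compare [23].

Put $\xi=-\cot\pi u$, so that $e^{2\pi iu}=(\xi-i)/(\xi+i)$. The map
$$\psi\mapsto f(\xi)=\pi^{-1/2}(\xi+i)^{-1}\psi(u)$$
is unitary onto $L^2(\mathbb R)$. It sends $|p\rangle$ into the Hardy space of the upper half-plane for $p\ge0$, and into that of the lower half-plane for $p<0$. Thus $J$ becomes $i$ times the Hilbert transform, whose kernel is $1/(\pi(\xi-\xi'))$. The operator $\sigma$ becomes $\mathrm{sgn}\,\xi$.

Identify $f$ with $e^{y/2}\big(f(e^y),f(-e^y)\big)\in L^2(\mathbb R;\mathbb C^2)$. Then $\sigma$ is the Pauli matrix $\sigma_z$. The Hilbert transform is principal-value convolution with
$$\frac1{2\pi}\begin{pmatrix}\operatorname{csch}(y/2)&\operatorname{sech}(y/2)\\-\operatorname{sech}(y/2)&-\operatorname{csch}(y/2)\end{pmatrix}.$$
After a Fourier transform from $y$ to $\lambda$,
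$$J=\begin{pmatrix}\tanh\pi\lambda&i\operatorname{sech}\pi\lambda\\-i\operatorname{sech}\pi\lambda&-\tanh\pi\lambda\end{pmatrix},\qquad J\sigma=e^{-i\theta(\lambda)\sigma_x}.$$
Here $\theta=\arccos(\tanh\pi\lambda)$, so $\theta'=-\pi\operatorname{sech}\pi\lambda$.

The state $|0\rangle$ has components $\pi^{-1/2}e^{y/2}/(\pm e^y+i)$, which are Schwartz functions. Let $\psi_0(\lambda)$ be its Fourier transform, and put $\psi_k=e^{-ik\theta\sigma_x}\psi_0$. The variable $y$ acts as $i\partial_\lambda$. Since $\theta'$ never vanishes and $\theta',\theta''$ are bounded,
$$\|y\psi_k\|\ge k\|\theta'\psi_0\|-\|\psi_0'\|=\Omega(k),\qquad\|y^2\psi_k\|=O(k^2).$$
The Paley–Zygmund inequality for $y^2$ gives $\Pr(|y|\ge c_0k)\ge c_0$ for some $c_0>0$ and all large $k$. Finally, $y=\log|\cot\pi u|$, so $|y|\ge c_0k$ places $u$ within $e^{-c_0k}$ of $\{0,1/2\}$. ∎

## References

1. S. Aaronson, "The learnability of quantum states", Proc. R. Soc. A 463, 3089 (2007).
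2. A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and a lower bound for 1-way quantum automata", arXiv:quant-ph/9804043.
3. A. Nayak, "Optimal lower bounds for quantum automata and random access codes", FOCS (1999).
4. M. Rosati, "A learning theory for quantum photonic processors and beyond", Quantum (2024), arXiv:2209.03075.
5. F. A. Mele et al., "Learning quantum states of continuous variable systems", arXiv:2405.01431.
6. S. Becker, N. Datta, L. Lami and C. Rouzé, "Classical shadow tomography for continuous variables quantum systems", arXiv:2211.07578.
7. S. Chen et al., "What resources are needed for optimal learning of bosonic Gaussian states?", arXiv:2603.18136.
8. S. Chen et al., "Optimal tomography of bosonic and fermionic Gaussian states", arXiv:2607.11847.
9. M. Srikumar, A. Karanjai and S. D. Bartlett, "Device-independent PAC learning of quantum states", arXiv:2612.28052.
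10. L. Brenner, B. Dias and R. Koenig, "Trading modes against energy", arXiv:2509.18854.
11. H.-S. Zhong et al., "Quantum computational advantage using photons", Science 370, 1460 (2020).
12. R. P. Feynman, "Quantum mechanical computers", Found. Phys. 16, 507 (1986).
13. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, "Monotonicity testing over general poset domains", STOC (2002).
14. L. K. Grover, "Fixed-point quantum search", Phys. Rev. Lett. 95, 150501 (2005).
15. P. Wocjan and T. Beth, "New construction of mutually unbiased bases in square dimensions", Quantum Inf. Comput. 5, 93 (2005).
16. G. Greaves, J. H. Koolen, A. Munemasa and F. Szöllősi, "Equiangular lines in Euclidean spaces", J. Combin. Theory A 138, 208 (2016).
17. W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes", IEEE Trans. Inf. Theory 10, 363 (1964).
18. D. Gottesman, A. Kitaev and J. Preskill, "Encoding a qubit in an oscillator", Phys. Rev. A 64, 012310 (2001).
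19. R. S. Strichartz, "Multipliers on fractional Sobolev spaces", J. Math. Mech. 16, 1031 (1967).
20. S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press (2014), Chapters 6 and 26.
21. D. Eisenstat and D. Angluin, "The VC dimension of k-fold union", Inf. Process. Lett. 101, 181 (2007).
22. A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, "A general lower bound on the number of examples needed for learning", Inf. Comput. 82, 247 (1989).
23. W. Koppelman and J. D. Pincus, "Spectral representations for finite Hilbert transformations", Math. Z. 71, 399 (1959).
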